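# On the stability of the sharp constraint set of a linear inequality system

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $(m\times n)$-matrix $A$, let $C(A)$ be the cone of vectors $b$ for which $(Ax\le b,\ x\ge0)$ is feasible and has no strongly redundant inequality. Derks proved that $C(A)$ equals the column cone $Col(A)$ exactly when $Col(A)$ is closed under coordinate-wise maxima. For positive $A$ he proved that $C(A)$ equals an explicit upper bound set $M(A)$ exactly when $C(A)$ is closed under minima. We extend both theorems to cones that are closed only up to a factor $\lambda$. In the first case, for non-negative $A$ and $\lambda<2$, a vector $b\in C(A)$ whose feasible region has at most $N\ge 2$ vertices lies within a factor $c(\lambda)(\ln N)^{\log_2\lambda}$ of $Col(A)$. In the second case, for positive $A$ and $n\ge2$, each vector of $M(A)$ lies within a factor $c'(\lambda)(\ln n)^{\log_2\lambda}$ of $C(A)$. Here $c(1)=c'(1)=1$, and for fixed $\lambda>1$ both orders of growth are best possible. For non-negative matrices we also find the exact worst case of the first problem in terms of $m$. A version with absolute errors holds for all real matrices.

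*Keywords:* Linear inequality systems; Strong redundancy; Maximum-closed cones; Hyers–Ulam stability

## 1. Introduction

Consider the feasible region $F(b)=\{x\in\mathbb R^n_+:Ax\le b\}$ of a linear inequality system. Following Derks [4], we call $b$ *sharp* if each of the $m$ constraints is tight at some point of $F(b)$, so that none is strongly redundant. The sharp vectors form a polyhedral cone $C(A)$. It consists of the coordinate-wise maxima of finitely many elements of $Col(A)=\{Ax:x\in\mathbb R^n_+\}$.

The central characterization of Derks [4, Theorem 7] says that $C(A)=Col(A)$ if and only if $Col(A)$ is *maximum-closed*, that is, contains the maximum of any two of its elements. In that case each sharp system has one solution at which all constraints are tight. His Theorems 9 and 10 are derived from this result. A companion result [4, Theorem 13] concerns positive matrices: $C(A)$ equals a cone $M(A)$, given by inequalities in two variables, if and only if $C(A)$ is *minimum-closed*.

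An arbitrarily small change of $A$ can destroy closedness, and then these theorems give no estimate. We ask what remains when closedness holds approximately. For $b\in\mathbb R^m_+$ and a polyhedral cone $K\subseteq\mathbb R^m_+$ put
$$\rho(b,K)=\inf\{t\ge1:\ w\le b\le tw\ \text{ for some } w\in K\}.$$
A finite infimum is attained, and $\rho(b,K)=1$ means $b\in K$. For non-negative $A$ define
$$\lambda(A)=\sup_{u,v\in Col(A)}\rho(\max(u,v),Col(A)),\qquad \gamma(A)=\sup_{b\in C(A)}\rho(b,Col(A)).$$
Clearly $\lambda(A)\le\gamma(A)$, and the choice $w=(u+v)/2$ shows $\lambda(A)\le2$. Derks' theorem is the implication $\lambda(A)=1\Rightarrow\gamma(A)=1$.

Suppose $\lambda(A)\le\lambda$. Combining $m$ tight points two at a time gives $\gamma(A)\le\lambda^{\lceil\log_2m\rceil}$. Our main result replaces this exponent by one that is doubly logarithmic in the number of vertices. If $\lambda<2$, $b$ is sharp and $F(b)$ has at most $N\ge2$ vertices, then
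$$\rho(b,Col(A))\le\lambda^{17}(2-\lambda)^{-4}\,\lambda^{\log_2\ln N}.$$
The bound involves neither $m$ nor the size of the coefficients.

Cones and polyhedra that are exactly closed under maxima or minima were described by Choquet and Deny [3] and Veinott [11]. Hill, Lamboglia and Pasley Simon [6] treat the tropically convex case. The closest quantitative work that we know concerns the theorem of Hyers and Ulam [8] on approximately convex functions. Cholewa [2] obtained a constant that is logarithmic in the dimension, and Dilworth, Howard and Roberts [5] found the best one. Our bound in terms of $m$ is a multiplicative counterpart of theirs, and most of our examples are built from the integer vectors that define their extremal function.

To our knowledge the doubly logarithmic bounds are new, also for approximately convex functions. Their proofs use the sampling argument for sparse strategies of Althöfer [1] and Lipton and Young [9]. That argument needs bounded payoffs, and the main step is to show that approximate closedness can take the place of boundedness. In one of the two cases we do this by means of the bargaining solution of Nash [10].

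Section 2 contains the underlying results on polytopes. Section 3 compares $C(A)$ with $Col(A)$, and Section 4 compares it with $M(A)$. Section 5 treats matrices with arbitrary signs and contains [4, Theorem 7] in full. Section 6 gives lower bounds. It also shows that $N$ cannot be replaced by $n$ in the inequality above, although the bound for $M(A)$ does hold with $n$. Section 7 is a summary.

We write $e^i$ for a unit vector, $\mathbf 1$ for the all-one vector, and $t^+=\max(t,0)$. We put $\theta=\log_2\lambda$, so that $\lambda^{\log_2t}=t^\theta$. A *weight vector* is a vector $\mu\in\mathbb R^m_+$ with coordinate sum 1, and $\mu(I)=\sum_{i\in I}\mu_i$.

## 2. Nearly closed polytopes

We use two standard tools. By the minimax theorem, each polytope $Z\subset\mathbb R^m$ satisfies
$$\max_{z\in Z}\min_iz_i=\min_\mu\max_{z\in Z}\mu^\top z,$$
where $\mu$ ranges over the weight vectors. The same holds with max and min interchanged.

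Next, let $\bar X$ be the average of $k$ independent copies of a random variable $X$ with values in $[0,1]$, and let $0<\delta\le1$. The Chernoff–Hoeffding bounds (cf. [7]) state that
$$\Pr(\bar X\ge(1+\delta)p)\le \exp(-\delta^2pk/3)\quad\text{if } EX\le p,\tag{1}$$
$$\Pr(\bar X\le(1-\delta)p)\le \exp(-\delta^2pk/2)\quad\text{if } EX\ge p.\tag{2}$$
A *$k$-sample from $\mu$* is the weight vector of relative frequencies of $k$ indices drawn independently according to $\mu$.

In this section $W\subset\mathbb R^m_+$ has at most $N$ elements, $N\ge2$, $Z=Conv(W)$ and $\lambda\ge1$. We call $W$ an *upper $\lambda$-set* if

(U1) for each $i$ there is a $z\in Z$ with $z_i\ge1$;

(U2) for all $u,v\in W$ there is a $z\in Z$ with $\lambda z\ge\max(u,v)$.

We call $W$ a *lower $\lambda$-set* if

(L1) for each $i$ there is a $z\in Z$ with $z_i\le1$;

(L2) for all $u,v\in W$ there is a $z\in Z$ with $z\le\lambda\min(u,v)$.

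Conditions (U2) and (L2) extend to all $u,v\in Z$. Indeed, for convex combinations $u=\sum p_au^a$ and $v=\sum p'_cv^c$ we have $\max(u,v)\le\sum p_ap'_c\max(u^a,v^c)$, and the reverse inequality holds for minima.

For an integer $k=2^q+s$ with $0\le s<2^q$, define $\Gamma_k(\lambda)$ by
$$\frac1{\Gamma_k(\lambda)}=\frac{(2^q-s)\lambda^{-q}+2s\lambda^{-q-1}}{k}.$$
This number is non-decreasing in $k$, and $\Gamma_{2^q}(\lambda)=\lambda^q$.

**Lemma 1.** *Let $I$ be a non-empty set of at most $k$ indices. If $W$ is an upper $\lambda$-set, some $z\in Z$ has $z_i\ge1/\Gamma_k(\lambda)$ for all $i\in I$. If $W$ is a lower $\lambda$-set and $k=2^j$, some $z\in Z$ has $z_i\le\lambda^j$ for all $i\in I$.*

**Proof.** List $I$ as $i_1,\dots,i_k$, with repetitions if necessary. Assign these indices to the leaves of a binary tree with $2^q-s$ leaves at depth $q$ and $2s$ leaves at depth $q+1$. Put a point given by (U1) at each leaf, and apply (U2) at each inner node. If $i$ is assigned to a leaf of depth $a$, the point at the root has $i$-th coordinate at least $\lambda^{-a}$. Averaging over the $k$ cyclic shifts of the assignment proves the first claim. The second follows from the same tree with (L1) and (L2). □

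The point in Lemma 1 is a convex combination of elements of $W$. The next lemma shows that a single element of $W$ does nearly as well on a fixed share of the indices.

**Lemma 2.** *Let $W$ be an upper $\lambda$-set with $1<\lambda<2$, and put $\eta=2-\lambda$. Let $\sigma$ be a weight vector, and let $u\in Z$ satisfy $u_i\ge t>0$ on the support of $\sigma$. Then there is a $v\in W$ with*
$$\sigma(\{i:v_i\ge\eta^2\lambda^{-4}t\})\ge\eta/4 .$$

**Proof.** Put $\varepsilon=\lambda-1=1-\eta$, and ignore the coordinates outside the support of $\sigma$. Let $w$ maximize $\prod_iz_i^{\sigma_i}$ over $Z$. Comparison with $u$ shows that all $w_i$ are positive. Put $y_i=\sigma_i/w_i$. First-order optimality gives $y^\top z\le1=y^\top w$ for all $z\in Z$. Hence some $v\in W$ has $y^\top v=1$.

By (U2), $y^\top\max(v,w)\le\lambda$ and $y^\top\max(u,w)\le\lambda$. Subtracting $y^\top v$ and $y^\top w$, respectively, we find
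$$\sum_i\sigma_i(1-v_i/w_i)^+\le\varepsilon,\qquad \sum_i\sigma_i(t/w_i-1)^+\le\varepsilon .$$
If $v_i<(\eta/\lambda)w_i$, then $1-v_i/w_i>2\varepsilon/\lambda$. Such indices therefore have weight at most $\lambda/2=1-\eta/2$. If $w_i<\eta\lambda^{-3}t$, then $t/w_i-1>(\lambda^3-\eta)/\eta\ge4\varepsilon/\eta$. Such indices have weight at most $\eta/4$. The other indices have weight at least $\eta/4$ and satisfy $v_i\ge\eta^2\lambda^{-4}t$. □

**Lemma 3.** *If $W$ is an upper $\lambda$-set and $\lambda<2$, then $g=\max_{z\in Z}\min_iz_i$ satisfies*
$$1/g\le\lambda^{17}(2-\lambda)^{-4}(\ln N)^\theta .$$

**Proof.** Lemma 1 shows that $g>0$ and settles the case $\lambda=1$. Let $\lambda>1$, with $\varepsilon$ and $\eta$ as above. Choose $z^*\in Z$ with $z^*\ge g\mathbf 1$, and a weight vector $\mu$ with $\mu^\top z\le g$ on $Z$. Let $k=2^j$ be the least power of two exceeding $24\eta^{-1}\ln N$, so that $k\le48\eta^{-1}\ln N$. Put
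$$\tau=\eta^2\lambda^{-4-j},\qquad T_v=\{i:v_i\ge\tau\}\quad(v\in W).$$

For every $k$-sample $\sigma$ from $\mu$, Lemmas 1 and 2 provide a $v\in W$ with $\sigma(T_v)\ge\eta/4$. If $\mu(T_v)\le\eta/8$ held for all $v\in W$, then by (1) this event would have probability at most $N\exp(-\eta k/24)<1$. Hence some $v\in W$ has $\mu(T_v)>\eta/8$.

Apply (U2) to this $v$ and $z^*$. We obtain $\sum_i\mu_i\max(v_i,g)\le\lambda g$, and so
$$(\tau-g)\eta/8\le\sum_i\mu_i(v_i-g)^+\le\varepsilon g .$$
Thus $\tau\le g(1+7\varepsilon)/\eta\le g\lambda^7/\eta$. Since $\lambda^j=k^\theta$, it follows that
$$1/g\le\lambda^{11}\eta^{-3}(48\eta^{-1}\ln N)^\theta .$$
Finally, $48^\theta\le\lambda^6$ and $\eta^{-\theta}\le\eta^{-1}$. □

For lower sets no restriction on $\lambda$ is needed.

**Lemma 4.** *If $W$ is a lower $\lambda$-set, then $g=\min_{z\in Z}\max_iz_i$ satisfies $g\le(192\,\lambda\ln N)^\theta$.*

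**Proof.** By Lemma 1 we may assume $\lambda>1$. Choose $z^*\in Z$ with $z^*\le g\mathbf 1$, and a weight vector $\mu$ with $\mu^\top z\ge g$ on $Z$. Let $k=2^j$ be the least power of two exceeding $6\lambda\ln N$. Put $t=\lambda^j$ and $T=\lambda^4t$. Then $T=(16k)^\theta\le(192\,\lambda\ln N)^\theta$, so it suffices to rule out $g>T$.

Suppose $g>T$. For $v\in W$ define $f^v\in[0,1]^m$ by
$$f^v_i=\frac{(\min(v_i,T)-t)^+}{T-t}.$$
Condition (L2) for $v$ and $z^*$ gives $\sum_i\mu_i\min(v_i/g,1)\ge1/\lambda$. This remains true when $g$ is replaced by the smaller number $T$. Consequently, for all $v\in W$,
$$\mu^\top f^v\ge\frac{T/\lambda-t}{T-t}=\frac{\lambda^3-1}{\lambda^4-1}=:p\ge\frac3{4\lambda}.\tag{3}$$

Let $\sigma$ be any $k$-sample from $\mu$, and let $v\in W$ minimize $\sigma^\top z$ over $Z$. By Lemma 1 some $u\in Z$ is at most $t$ on the support of $\sigma$. Condition (L2) for $u$ and $v$ gives $\sigma^\top v\le\lambda\sum_i\sigma_i\min(v_i,t)$. Hence $\sum_i\sigma_i(v_i-t)^+\le(\lambda-1)t$, and
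$$\sigma^\top f^v\le\frac{\lambda-1}{\lambda^4-1}\le\frac p3 .$$
Thus every sample admits a $v\in W$ with $\sigma^\top f^v\le p/3$. But by (2) and (3), this event has probability at most $N\exp(-2pk/9)\le N\exp(-k/(6\lambda))<1$. This is a contradiction. □

**Lemma 5.** *Let $\varepsilon\ge0$. Suppose that each coordinate vanishes at some point of $Z$, and that for all $u,v\in W$ some $z\in Z$ satisfies $z\le\min(u,v)+\varepsilon\mathbf 1$. Then some $z\in Z$ satisfies $z\le(\log_2\ln N+8)\varepsilon\mathbf 1$.*

**Proof.** Let $g=\min_{z\in Z}\max_iz_i$. For $\delta>0$, the set $\mathbf 1+\delta W$ is a lower $\lambda$-set with $\lambda=1+\delta\varepsilon$. Lemma 4 gives
$$1+\delta g\le\lambda^{\log_2(192\lambda\ln N)}.$$
Subtract 1, divide by $\delta$ and let $\delta\to0$. This yields $g\le\varepsilon\log_2(192\ln N)$. □

## 3. The case of $C(A)$ close to $Col(A)$

In this section $A$ is non-negative and non-zero, and $m\ge2$.

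Let $b\ne0$ be sharp. Then $b\ge0$, and a row with $b_i=0$ has $(Ax)_i=0$ on $F(b)$. Consider the map $x\mapsto((Ax)_i/b_i)_{i:\,b_i>0}$. Let $Z_b$ be the image of $F(b)$, and let $W_b$ be the image of its vertex set. A recession direction $y$ of $F(b)$ satisfies $y\ge0$ and $Ay\le0$, hence $Ay=0$. Therefore $Z_b=Conv(W_b)$.

If $\lambda\ge\lambda(A)$, then $W_b$ is an upper $\lambda$-set. Sharpness gives (U1). For $x,x'\in F(b)$ there is an $x''\ge0$ with $Ax''\le\max(Ax,Ax')\le\lambda Ax''$. This $x''$ is feasible, which gives (U2). Moreover,
$$\rho(b,Col(A))^{-1}=\max_{z\in Z_b}\min_iz_i.\tag{4}$$

**Theorem 6.** *Let $\lambda(A)\le\lambda<2$. If $b$ is sharp and $F(b)$ has at most $N\ge2$ vertices, then*
$$\rho(b,Col(A))\le\lambda^{17}(2-\lambda)^{-4}(\ln N)^{\log_2\lambda}.$$

**Proof.** The case $b=0$ is trivial. Otherwise apply Lemma 3 to $W_b$ and use (4). □

For $\lambda\le3/2$ we have $(2-\lambda)^{-1}\le\lambda^2$, so the bound is at most $\lambda^{\log_2\ln N+25}$. If $m'\ge1$ of the constraints suffice to define $F(b)$, we may take $N=\binom{n+m'}{m'}\le(n+1)^{m'}$. The remaining constraints then do not enter the bound, although the conclusion applies to them too.

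The condition $\lambda<2$ is essential. Let $A$ consist of a row of ones and the $(n\times n)$ identity matrix. Then $\mathbf 1$ is sharp and $F(\mathbf 1)$ has $n+1$ vertices, while $\rho(\mathbf 1,Col(A))=n$.

The next bound is uniform in $b$.

**Theorem 7.** *Let $r$ be the rank of $A$ and $k=\min(r,m-1)$. Then $\gamma(A)\le\Gamma_k(\lambda(A))$.*

**Proof.** Let $b\neq0$ be sharp and put $\Gamma=\Gamma_k(\lambda(A))$. Consider the upper inequalities $w_i\le b_i$ and the lower inequalities $w_i\ge b_i/\Gamma$, $1\le i\le m$. Suppose they have no common solution in $Col(A)$, and take a minimal subfamily without one. By Helly's theorem in the span of $Col(A)$, it has at most $r+1$ members.

The subfamily contains an upper inequality. Indeed, $b$ is a maximum of elements of $Col(A)$, and their sum satisfies all lower inequalities.

The subfamily does not contain both inequalities of one row $i$. Otherwise, by minimality, its other members have a solution with $w_i\ge b_i/\Gamma$ and a solution with $w_i\le b_i$. Some point between these two would solve the whole subfamily.

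Hence the subfamily has at most $k$ lower inequalities. Lemma 1, applied to $W_b$, gives a $w\in Col(A)$ with $w\le b$ that satisfies all of them. This is a contradiction. □

Theorem 7 gives the exponent $\lceil\log_2n\rceil$. When the coefficients are of comparable size, a second bound in terms of $n$ is available.

**Theorem 8.** *Let all coefficients of $A$ lie in $[1,R]$, let $n\ge2$, and let $\lambda(A)\le\lambda$ with $1<\lambda\le2$. Then*
$$\gamma(A)\le\left(\frac{12R^2\ln n}{(\lambda-1)^2}\right)^{\log_2\lambda}.$$

**Proof.** Let $b\ne0$ be sharp. For $x\in F(b)$ we have $(Ax)_i\le R(Ax)_{i'}\le Rb_{i'}$. Hence $b_i\le Rb_{i'}$ for all $i,i'$, and $b$ is positive. The polytope $Z_b$ lies in the cone spanned by the $n$ vectors $c^\nu=(a_{i\nu}/b_i)_i$. Any two coordinates of $c^\nu$ have ratio at most $R^2$.

Let $g$ be the value in (4), and choose a weight vector $\mu$ with $\mu^\top z\le g$ on $Z_b$. Let $k=2^j$ be the least power of two exceeding $3R^2(\lambda-1)^{-2}\ln n$, and let $\sigma$ be a $k$-sample from $\mu$. The vector $c^\nu/\max_ic^\nu_i$ has $\mu$-average at least $R^{-2}$. By (1), the event $\sigma^\top c^\nu\ge\lambda\mu^\top c^\nu$ therefore has probability less than $1/n$.

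So some sample satisfies $\sigma^\top z\le\lambda\mu^\top z\le\lambda g$ for all $z\in Z_b$. Lemma 1 now gives $\lambda^{-j}\le\lambda g$, that is, $1/g\le(2k)^\theta$. □

Now let $A$ be positive. Let $Q$ be the matrix whose columns are the vectors $\beta^i$ of [4], given by $\beta^i_j=\max_\nu a_{j\nu}/a_{i\nu}$. They are maxima of multiples of columns of $A$, and hence sharp. The characterization of $C(A)=Col(Q)$ in [4, Theorem 10] has the following stable form.

**Corollary 9.** *Let $A$ be positive and $\kappa=\max_\nu\rho(Ae^\nu,Col(Q))$. Then*
$$\max(\kappa,\lambda(Q))\le\sup_{b\in C(A)}\rho(b,Col(Q))\le\kappa\,\Gamma_{m-1}(\lambda(Q)).$$

**Proof.** The cone $C(A)$ contains the columns of $A$ and the maximum of any two elements of $Col(Q)$. This gives the first inequality.

Let $b=\max_iu^i$ with $u^i\in Col(A)$. Approximating column by column, we find $w^i\in Col(Q)$ with $w^i\le u^i\le\kappa w^i$. Then $c=\max_iw^i$ lies in $C(Q)$, and $c\le b\le\kappa c$. Apply Theorem 7 to $Q$. □

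## 4. The case of $C(A)$ close to its upper bound set

In this section $A$ is positive and $n\ge2$. Put $\alpha^j_i=\min_\nu a_{i\nu}/a_{j\nu}$. The upper bound set of [4] is
$$M(A)=\{b\in\mathbb R^m_+:\ b_j\alpha^j\le b,\ 1\le j\le m\}.$$
We have added the condition $b\ge0$, which is automatic unless $A$ has rank one. The cone $M(A)$ is closed under minima and maxima and contains the columns of $A$. It therefore contains $C(A)$. Define
$$\lambda'(A)=\sup_{b,b'\in C(A)}\rho(\min(b,b'),C(A)),\qquad \gamma'(A)=\sup_{b\in M(A)}\rho(b,C(A)).$$
Then $\lambda'(A)\le\gamma'(A)$, and [4, Theorem 13] corresponds to the case $\lambda=1$ of the next result.

**Theorem 10.** *If $\lambda'(A)\le\lambda$, then $\gamma'(A)\le(192\,\lambda\ln n)^{\log_2\lambda}$.*

**Proof.** Denote the bound by $G$. Fix a row $j$. The set $Y_j=\{w\in Col(A):w_j=1\}$ is the convex hull of the $n$ points $Ae^\nu/a_{j\nu}$.

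For $u,v\in Y_j$ there is a sharp $c$ with $c\le\min(u,v)\le\lambda c$. In particular $c_j\ge1/\lambda$. By sharpness, some $w\in Col(A)$ has $w\le c$ and $w_j=c_j$. Then $w/c_j\in Y_j$ and $w/c_j\le\lambda\min(u,v)$.

Also, $\alpha^j_i$ is the least value of the $i$-th coordinate on $Y_j$. After each coordinate $i$ is divided by $\alpha^j_i$, the $n$ points thus form a lower $\lambda$-set. Lemma 4 gives a $w^j\in Y_j$ with $w^j\le G\alpha^j$.

Now let $b\in M(A)$. The vector $y=\max_jb_jw^j$ is sharp. It satisfies $y\ge b$ because $w^j_j=1$, and $y\le Gb$ because $b_j\alpha^j\le b$. Hence $\rho(b,C(A))\le G$. □

## 5. Matrices with arbitrary signs

For a general real matrix we measure errors by a tolerance vector. The hypothesis below concerns one system only, and only pairs of its vertices.

**Theorem 11.** *Let $A$ be a real matrix, let $b$ be sharp, and let $F(b)$ have at most $N\ge2$ vertices. Let $d\in\mathbb R^m_+$. Suppose that for any two vertices $x,x'$ there is an $x''\in F(b)$ with $Ax''\ge\max(Ax,Ax')-d$. Then there is an $x\ge0$ with*
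$$b-(\log_2\ln N+8)\,d\le Ax\le b .$$

**Proof.** Let $P$ be the convex hull of the vertices of $F(b)$. Each $x\in F(b)$ is the sum of a point $\bar x\in P$ and a recession direction, so $A\bar x\ge Ax$. Hence the points $x''$, and the points witnessing sharpness, can be chosen in $P$.

If $d$ is positive, apply Lemma 5 with $\varepsilon=1$ to the vectors $((b-Ax)_i/d_i)_i$, where $x$ runs through the vertices. This gives a suitable point of $P$. In general, replace $d$ by $d+\delta\mathbf 1$, let $\delta\downarrow0$, and use the compactness of $P$. □

If $Col(A)$ is maximum-closed, the hypothesis holds with $d=0$ for every sharp $b$, and we obtain $C(A)=Col(A)$. Thus Theorem 11 contains the non-trivial direction of [4, Theorem 7] for all real matrices.

Lemma 5 also has a consequence for Hyers–Ulam stability. A function $f$ is *$\varepsilon$-convex* if
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon$$
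for all $x,y$ and all $t\in[0,1]$. On a simplex with $m$ vertices, such a function can exceed its affine interpolant by $\varepsilon\log_2m$ (see [5]). For a concave function, an excess of this size requires exponentially many affine pieces.

**Corollary 12.** *Let $f$ be the minimum of $N\ge2$ affine functions on the simplex of weight vectors. If $f$ is $\varepsilon$-convex, then for all $\mu$*
$$0\le f(\mu)-\sum_i\mu_if(e^i)\le(\log_2\ln N+8)\,\varepsilon .$$

**Proof.** After subtracting the interpolant we have $f(\mu)=\min_{v\in W}\mu^\top v$, where $|W|\le N$ and $\min_{v\in W}v_i=0$ for each $i$. Extend $f$ to $\mathbb R^m_+$ by this formula.

Let $u,v\in W$. Split a weight vector as $\mu=\mu'+\mu''$, where $\mu'$ is its restriction to $\{i:u_i\le v_i\}$. By homogeneity and $\varepsilon$-convexity,
$$f(\mu)\le f(\mu')+f(\mu'')+\varepsilon\le\mu^\top\min(u,v)+\varepsilon .$$
The minimax theorem gives a $z\in Conv(W)$ with $z\le\min(u,v)+\varepsilon\mathbf 1$. Now apply Lemma 5. □

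## 6. Lower bounds

Let $1<\lambda\le2$ and $k\ge2$. A *Kraft vector* is an $\ell\in\{0,1,2,\dots,\infty\}^k$ with $\sum_i2^{-\ell_i}\le1$. As in [5, Proposition 1], if $\ell$ and $\ell'$ are Kraft vectors, then so is $\min(\ell,\ell')+\mathbf 1$.

For $f\in[0,1]^k$ put $z(\ell)=(\max(f_i,\lambda^{-\ell_i}))_i$, and let $Z_f$ be the convex hull of these points. Replacing $\ell_i$ by $\infty$ resets the $i$-th coordinate to $f_i$. It follows that
$$z\in Z_f,\quad f\le z'\le z\quad\Longrightarrow\quad z'\in Z_f.\tag{5}$$
By Dickson's lemma there are finitely many minimal Kraft vectors. The set $Z_f$ is the convex hull of the corresponding boxes $[f,z(\ell)]$, so it is a polytope. Let $A_f$ be the matrix with rows $0,1,\dots,k$ and columns $(1,z)$, where $z$ runs through the vertices of $Z_f$. Put $g_f=\max_{z\in Z_f}\min_iz_i$.

**Lemma 13.** *We have $\lambda(A_f)\le\lambda$. The vector $\mathbf 1$ is sharp, and $\gamma(A_f)=\rho(\mathbf 1,Col(A_f))=1/g_f$.*

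**Proof.** We have $\lambda z(\min(\ell,\ell')+\mathbf 1)\ge\max(z(\ell),z(\ell'))$, so (U2) holds on $Z_f$. Up to scaling and order, two elements of $Col(A_f)$ that are not both zero have the form $u=(1,z)$ and $v=(t,tz')$, with $z,z'\in Z_f$ and $0\le t\le1$. Put $c=\max(z,tz')$. By (U2) and (5), the vector $w=(1,\max(f,c/\lambda))$ lies in $Col(A_f)$. It satisfies $w\le\max(u,v)\le\lambda w$.

For each $i$ some Kraft vector has $\ell_i=0$, so $\mathbf 1$ is sharp. Its feasible region is $\{x\ge0:\mathbf 1^\top x\le1\}$, and $\rho(\mathbf 1,Col(A_f))=1/g_f$.

Every non-zero sharp vector is a multiple of some $b=(1,c)$ with $f\le c\le\mathbf 1$. By (5), $w=(1,\max(f,g_fc))$ lies in $Col(A_f)$, and $w\le b\le w/g_f$. □

**Theorem 14.** *Let $m\ge3$. As $A$ ranges over the non-negative matrices with $m$ rows, the pair $(\lambda(A),\gamma(A))$ ranges over exactly the set*
$$\{(\lambda,\gamma):\ 1\le\lambda\le2,\ \ \lambda\le\gamma\le\Gamma_{m-1}(\lambda)\}.$$

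**Proof.** By Theorem 7 all pairs lie in this set. The identity matrix gives $(1,1)$. Let $1<\lambda\le2$ and $k=m-1=2^q+s$ with $0\le s<2^q$.

Let $L$ be the affine function that agrees with $t^\theta$ at $2^{-q-1}$ and $2^{-q}$. It is increasing. By concavity, $t^\theta\le L(t)$ at $t=0$ and at every integer power of two. Each Kraft vector therefore satisfies
$$\frac1k\sum_i\lambda^{-\ell_i}\le L\Big(\frac1k\sum_i2^{-\ell_i}\Big)\le L(1/k).\tag{6}$$
Equality holds for the leaf depths of the tree in Lemma 1, so $L(1/k)=1/\Gamma_k(\lambda)$.

Take $f=(0,0,\xi,\dots,\xi)$ with $0\le\xi\le1$. Inequality (6) for two coordinates gives $z_1+z_2\le2/\lambda$ on $Z_f$. On the other hand, the maximum of two suitable elements of $Col(A_f)$ equals 1 in rows $0,1,2$. Hence $\lambda(A_f)\ge\lambda$, and Lemma 13 gives equality.

For $\xi=0$, inequality (6) and averaging over cyclic shifts give $g_f=1/\Gamma_k(\lambda)$. For $\xi=1$ we have $g_f=1/\lambda$, attained by $\ell=(1,1,\infty,\dots,\infty)$. As $g_f$ is continuous in $\xi$, the number $\gamma(A_f)$ takes every value in $[\lambda,\Gamma_k(\lambda)]$. □

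We turn to the dependence on $N$ and $n$.

**Theorem 15.** *Let $h\ge1$ be an integer, $k=2^h$ and $\lambda>1$. In* (a) *and* (b) *assume also $\lambda\le2$.*

(a) *There is a matrix $A$ with coefficients in $[\lambda^{-h},1]$, fewer than $4^k$ columns and $\lambda(A)\le\lambda$, for which $\mathbf 1$ is sharp, $F(\mathbf 1)$ has at most $4^k$ vertices, and $\rho(\mathbf 1,Col(A))\ge\lambda^{h-1}$.*

(b) *There is a non-negative matrix $A$ with $1+k(h+2)$ columns, $\lambda(A)\le\lambda$ and $\gamma(A)\ge\lambda^{h-1}$.*

(c) *There is a positive matrix $A$ with at most $4^k$ columns, $\lambda'(A)\le\lambda$ and $\gamma'(A)\ge\lambda^{h-1}$.*

(d) *There is a system satisfying the hypotheses of Theorem 11 with $d=\mathbf 1$ and $N=4^k$, in which every feasible point has slack at least $h-1$ in some constraint.*

**Proof.** Put $\omega_j=2^{-j}$ for $0\le j<h$, and $\omega_h=0$. Let
$$D=\Big\{\ell\in\{0,\dots,h\}^k:\ \sum_i\omega_{\ell_i}\le1\Big\}$$
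be the set of Kraft vectors truncated at $h$. With $\ell$ and $\ell'$ it contains $\min(\ell+\mathbf 1,\ell'+\mathbf 1,h\mathbf 1)$. Since $h-j\le k\omega_j/2$, we have
$$\sum_i(h-\ell_i)\le k/2\qquad(\ell\in D).\tag{7}$$
Hence $|D|\le\binom{3k/2}{k}\le2^{3k/2}$, and so $|D|+k\le4^k$. For $\lambda\le2$, the inequality $\lambda^{h-j}-1\le(\lambda-1)(2^{h-j}-1)$ gives
$$\lambda^{-j}\le\lambda^{-h}\big(1+(\lambda-1)k\omega_j\big)\qquad(0\le j\le h).\tag{8}$$

(a) Take $A_f$ with $f=\lambda^{-h}\mathbf 1$. Its columns are among the vectors $(1,\lambda^{-\ell_1},\dots,\lambda^{-\ell_k})$, $\ell\in D$, and $F(\mathbf 1)$ is a simplex with at most $|D|+1$ vertices. By (8), the last $k$ coordinates of each column have average at most $\lambda^{1-h}$. So $g_f\le\lambda^{1-h}$, and Lemma 13 applies.

(b) Take a row $0$ and, for $1\le i\le k$, two rows $i'$ and $i''$. The columns are $e^0$, the vectors $e^{i'}$, and
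$$a^{i,j}=\omega_je^0+e^{i'}+\lambda^{-j}e^{i''}\qquad(1\le i\le k,\ 0\le j\le h).$$

Let $u=Ax$ and $v=Ax'$ with $x,x'\ge0$. For each $i$, select whichever of $x,x'$ gives the larger value in row $i''$. For each $j$, transfer its coefficient of $a^{i,j}$ to the column $a^{i,\min(j+1,h)}$. Let $w$ be the resulting combination, summed over all $i$ and $j$.

Since $\omega_{\min(j+1,h)}\le\omega_j/2$, we have $w_0\le(u_0+v_0)/2$. Also $w_{i'}\le\max(u_{i'},v_{i'})$ and $w_{i''}\le\max(u_{i''},v_{i''})\le\lambda w_{i''}$. By adding unit columns we can make $w$ equal to $\max(u,v)$ in row $0$ and in all rows $i'$. Hence $\lambda(A)\le\lambda$.

The columns $a^{i,0}$ show that $\mathbf 1$ is sharp. If $w\in Col(A)$ and $w\le\mathbf 1$, then (8) gives
$$\sum_iw_{i''}\le\lambda^{-h}\Big(\sum_iw_{i'}+(\lambda-1)kw_0\Big)\le k\lambda^{1-h}.$$
Thus $\rho(\mathbf 1,Col(A))\ge\lambda^{h-1}$.

(c) Take rows $0,\dots,k$ and the columns $(1,\lambda^{\ell_1},\dots,\lambda^{\ell_k})$, $\ell\in D$. For $1\le j\le k$ add a column $s^j$ with $s^j_0=1$, $s^j_j=\lambda^{2h}$, and all other coordinates equal to $\lambda^h$. Comparing ratios shows that $\alpha^0=\mathbf 1$ and that $\alpha^j=\lambda^{-2h}s^j\in Col(A)$ for $j\ge1$. In particular $\mathbf 1\in M(A)$.

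Let $Y$ be the convex hull of the columns. Each $s^j$ dominates the column with $\ell=h\mathbf 1$. The closure property of $D$ therefore shows that (L2) holds on $Y$.

Let $b,b'$ be sharp, and put $c=\min(b,b')\in M(A)$. Choose $u,u'\in Y$ with $b_0u\le b$ and $b'_0u'\le b'$. Then choose $w\in Y$ with $w\le\lambda\min(u,u')$. The vector
$$y=\max(c_0w,\ c_1\alpha^1,\dots,c_k\alpha^k)$$
is sharp, and $c\le y\le\lambda c$. Hence $\lambda'(A)\le\lambda$.

Finally, suppose $y\le\mathbf 1\le ty$ for some sharp $y$. Some $u\in Y$ has $y_0u\le y$, and thus $u\le t\mathbf 1$. By (7) and convexity, the last $k$ coordinates of every column have average at least $\lambda^{h-1/2}$. Hence $t\ge\lambda^{h-1/2}$.

(d) Take the columns $(1,-1,-\ell)$, $\ell\in D$, and $b=(1,-1,0,\dots,0)$. Then $b$ is sharp, and $F(b)$ is the simplex $\{x\ge0:\mathbf 1^\top x=1\}$. The closure property of $D$ gives the hypothesis with $d=\mathbf 1$. By (7), the slacks of the last $k$ constraints have average at least $h-1/2$. □

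For $N=4^k$ we have $h-1\ge\log_2\ln N-3/2$. Hence, for fixed $\lambda>1$ in their respective ranges, Theorems 6 and 10 are best possible up to a constant factor. The coefficient in Theorem 11 is best possible up to an additive constant. In (b) we have $h-1=\log_2n-O(\log\log n)$, so the number of vertices in Theorem 6 cannot be replaced by the number of columns.

## 7. Summary

We have extended the characterizations of $C(A)=Col(A)$ and $C(A)=M(A)$ to approximately closed cones.

Let $A$ be non-negative, and let $Col(A)$ be maximum-closed up to a fixed factor $\lambda\in(1,2)$. Among sharp vectors whose feasible regions have at most $N$ vertices, the worst value of $\rho(b,Col(A))$ has order $(\ln N)^{\log_2\lambda}$. Among matrices with $m\ge3$ rows it is exactly $\Gamma_{m-1}(\lambda)$. For arbitrary real matrices and absolute errors, the worst amplification of the error is $\log_2\ln N+O(1)$.

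Let $A$ be positive, and let $C(A)$ be minimum-closed up to a fixed factor $\lambda>1$. Then the worst value of $\gamma'(A)$ has order $(\ln n)^{\log_2\lambda}$.

For a sequence of non-negative matrices with $n\to\infty$, the condition $\lambda(A)=1+o(1/\ln n)$ forces $\gamma(A)\to1$ by Theorem 7. If the coefficients lie in $[1,2]$, then $\lambda(A)=1+o(1/\ln\ln n)$ suffices by Theorem 8. In neither statement can $o$ be replaced by $O$. This follows from parts (b) and (a) of Theorem 15 with $\lambda=2^{1/h}$, after doubling the matrix in (a).

We have not optimized the numerical constants, and we make no claim of optimality for Corollary 9. We do not know whether the factor $(\lambda-1)^{-2}$ in Theorem 8 can be replaced by a constant depending only on $R$.

## References

[1] Althöfer, I., "On sparse approximations to randomized strategies and convex combinations", *Linear Algebra and its Applications* 199 (1994) 339–355.

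[2] Cholewa, P.W., "Remarks on the stability of functional equations", *Aequationes Mathematicae* 27 (1984) 76–86.

[3] Choquet, G., and Deny, J., "Ensembles semi-réticulés et ensembles réticulés de fonctions continues", *Journal de Mathématiques Pures et Appliquées* 36 (1957) 179–189.

[4] Derks, J.J.M., "On linear inequality systems without strongly redundant constraints", *European Journal of Operational Research* 81 (1995) 652–662.

[5] Dilworth, S.J., Howard, R., and Roberts, J.W., "Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam", *Advances in Mathematics* 172 (2002) 1–14; arXiv:math/0011239.

[6] Hill, C., Lamboglia, S., and Pasley Simon, F., "Tropical convex hulls of polyhedral sets", arXiv:1912.01253, 2019.

[7] Hoeffding, W., "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association* 58 (1963) 13–30.

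[8] Hyers, D.H., and Ulam, S.M., "Approximately convex functions", *Proceedings of the American Mathematical Society* 3 (1952) 821–828.

[9] Lipton, R.J., and Young, N.E., "Simple strategies for large zero-sum games with applications to complexity theory", in: *Proceedings of the 26th ACM Symposium on Theory of Computing*, 1994, 734–740.

[10] Nash, J.F., "The bargaining problem", *Econometrica* 18 (1950) 155–162.

[11] Veinott, A.F., Jr., "Representation of general and polyhedral subsemilattices and sublattices of product spaces", *Linear Algebra and its Applications* 114/115 (1989) 681–704.
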